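\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}

\title{Sharp Trajectory Error Bounds for Parameterized Game Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin and Zhou approximate the stochastic best response dynamics of a continuous game by a parameterized pushforward map. They bound the Wasserstein-2 error under a Lipschitz hypothesis on the score, which fails in the presence of noise. We remove this hypothesis and estimate a stronger quantity, the distance between the computed and the exact trajectories. We assume that the marginal payoffs have bounded first and second derivatives, and our constants do not depend on the initial density. For $d$ players and projection error $\delta$, the mean square trajectory error on a fixed time interval is at most $d^2\delta\exp(O(\log^{1/3}(d/\delta)))$. For a fixed game the exponent improves to $1/4$, and the error is $O(\sqrt\delta)$ in $L^p$ for every $p<2$. Explicit strongly monotone non-potential games show that both exponents, $1/3$ and $1/4$, are optimal. In particular, the mean square error is not $O(\delta)$ in general.
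\end{abstract}

\section{Introduction}

When the players of a continuous game follow their marginal payoffs and make random mistakes, the density $\rho_t$ of the strategy profile solves a Fokker--Planck equation. The same density is transported by a deterministic McKean--Vlasov equation, whose velocity contains the score $\nabla\log\rho_t$. Jin and Zhou \cite{JZ} approximate the trajectories $x(t)$ of this equation by $y(t)=T_{\theta(t)}(x(0))$, where $T_\theta$ is a parameterized map. Their method does not require the game to have a potential.

Their main theorem \cite[Theorem 3]{JZ} states that
\begin{equation}\label{eq:JZ}
W_2^2(\rho_{\theta(t)},\rho_t)\le e^{(1+2C)t}\,W_2^2(\rho_{\theta(0)},\rho_0)+\frac{2\delta_0}{1+2C}\big(e^{(1+2C)t}-1\big).
\end{equation}
Here $\delta_0$ is the mean square projection error, and $\sqrt C$ is an assumed Lipschitz constant of the velocity as a function of the pushforward map. The proof bounds $\E|x(t)-y(t)|^2$ by Gr\"onwall's inequality. However, the score depends on two derivatives of the map, and no such constant exists (Proposition \ref{prop:fail}).

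For the densities alone, a standard coupling avoids the hypothesis (Remark \ref{rem:W2}). That argument says nothing about the map, which is the object the method is designed to approximate. Many maps produce the same density, so the Wasserstein error may vanish while the trajectories are wrong. We determine how well the projection error controls the trajectories when nothing is assumed about the exact score.

Let $\Delta=\sup_{s\le t}|x(s)-y(s)|$, and let $L$ and $K$ bound the first and second derivatives of the marginal payoffs. Our contributions are the following.
\begin{itemize}
\item For every initial density and every $\delta\ge\delta_0$, we prove that
\[
\E\Delta^2\le Cd^2t^2\delta\,\exp\!\Big(Ct\Big[L+K^{2/3}\log^{1/3}\Big(e+\frac d{t\delta}\Big)\Big]\Big)
\]
with an absolute constant $C$. The dependence on the number of players is polynomial.
\item For a fixed game we replace the exponent $1/3$ by $1/4$, and we obtain $\|\Delta\|_{L^p}=O(\sqrt\delta)$ for all $p<2$.
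\item We show that both exponents are attained by solutions of the parameter equation. In these examples the computed density is exact at all times.
\end{itemize}

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:pre} recalls the dynamics and the parameter equation. The upper bounds are proved in Section \ref{sec:main}, and the games that attain them are built in Section \ref{sec:ex}. Section \ref{sec:disc} describes the limitations of the results.

\section{Literature Review}\label{sec:lit}

Most error estimates for transport-based Fokker--Planck solvers concern the density. Wasserstein bounds for parameterized gradient flows are given in \cite{LLZZ,PWGF}, and a bound by a self-consistency loss is given in \cite{Shen}. Boffi and Vanden-Eijnden \cite{BV} control the relative entropy by the residual; see also \cite{WL}. The closest result is due to Zhou and Li \cite[Theorem 4.2]{ZL}, who control both the relative entropy and the velocity error along the computed flow. Lemma \ref{lem:entropy} below is a version of their estimate. They measure trajectory errors numerically, but their stability theorem does not bound them.

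Passing from velocities to trajectories requires stability of the exact flow. For the reverse Ornstein--Uhlenbeck flow, stability with respect to the target measure is proved in \cite{CPZ,CEP} under a uniform one-sided bound on $\nabla^2\log\rho_t$. Cont \cite{Cont} applies the estimates of Crippa and De Lellis \cite{CDL} to probability flows started at a positive time. These estimates have a logarithmic modulus and use an unweighted $L^1$ velocity error. From \cite{CDL} we take the idea of comparing flows through a two-point inequality with an unbounded coefficient.

For the heat equation, the one-sided bound needed in forward time is Hamilton's inequality \cite{Ham}. Extensions under structural conditions on a potential are found in \cite{GLMRS,CCE}. Section \ref{sec:three} shows that no bound uniform in space holds for general games. We prove a substitute by a Girsanov shift of the terminal point, a device used by Wang \cite{Wang} for shift Harnack inequalities.

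\section{Preliminaries}\label{sec:pre}

This section fixes the setting and lists the standard facts that we use. The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the operator norm and $H$ for relative entropy.

\subsection{Best Response Dynamics}

Player $i\in[d]$ chooses $x_i\in\R$ and receives the payoff $\Pi_i(x)$. The field of marginal payoffs is $b=(\partial_1\Pi_1,\dots,\partial_d\Pi_d)$. Every smooth vector field arises in this way. The players are subject to independent noises of intensities $\sigma_i>0$. We measure $x_i$ in units of $\sigma_i$, so that the dynamics and its Fokker--Planck equation become
\begin{equation}\label{eq:sde}
dX_s=b(X_s)\,ds+dW_s,\qquad \partial_s\rho_s+\nabla\cdot(\rho_sv_s)=0,\qquad v_s=b-\tfrac12\nabla\log\rho_s .
\end{equation}
The initial law $\rho_0$ is any probability density with a finite second moment.

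\begin{assumption}\label{ass}
The field $b$ is of class $C^2$, and for all $x,h\in\R^d$,
\[
\|\nabla b(x)\|\le L,\qquad \sum_{j=1}^d|\nabla^2b_j(x)h|^2\le K^2|h|^2 .
\]
\end{assumption}

This assumption is in force throughout. For $s>0$ the density $\rho_s$ is then positive and of class $C^2$ \cite{BKRS}. We use the following facts.

\begin{itemize}
\item[(F1)] \emph{Superposition} \cite{Tre}. Let $a\in\{0,1\}$, and let $\mu_s$ be a narrowly continuous curve of probability measures with $\partial_s\mu=\frac a2\nabla\cdot\nabla\mu-\nabla\cdot(\beta\mu)$ and $\iint|\beta|\,d\mu_s\,ds<\infty$. Then $dY=\beta_s(Y)\,ds+a\,dW$ has a weak solution with marginals $\mu_s$.
\item[(F2)] \emph{Entropy} \cite{Fol,Leh}. One has $\E_QF\le H(Q|P)+\log\E_Pe^F$. If $dY=(b(Y)+g_u)\,du+dW$ with $g$ adapted and $Y_0\sim\rho_0$, then the path laws on $[0,s]$ satisfy $H(\mathrm{Law}\,Y|\mathrm{Law}\,X)\le\frac12\E\int_0^s|g_u|^2du$.
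\item[(F3)] \emph{Time reversal} \cite{HP}. The process $(X_{s-u})_{0\le u<s}$ is a diffusion with unit noise and drift $-b+\nabla\log\rho_{s-u}$.
\item[(F4)] \emph{Bismut--Elworthy--Li formula} \cite{EL}. Let $P_s$ be the semigroup of $X$, and let $\partial_qJ_{u,q}=\nabla b(X_q)J_{u,q}$ with $J_{u,u}=I$. For $F\in C_c^\infty$ and $u<s$,
\[
\nabla P_{s-u}F(X_u)=\E[F(X_s)B_u\mid\mathcal F_u],\qquad B_u=\frac1{s-u}\int_u^sJ_{u,q}^\top\,dW_q .
\]
\end{itemize}

\subsection{Pushforward Maps and the Parameter Equation}

As in \cite{JZ}, the reference measure is $\lambda=\rho_0$. For a map $T$ put $f(T)=(b-\frac12\nabla\log T_\sharp\lambda)\circ T$. Given a family $T_\theta$ with densities $\rho_\theta=T_{\theta\sharp}\lambda$, the parameter equation is
\begin{equation}\label{eq:par}
\dot\theta=\widehat G(\theta)^\dagger\int\partial_\theta T_\theta^\top f(T_\theta)\,d\lambda,\qquad \widehat G(\theta)=\int\partial_\theta T_\theta^\top\partial_\theta T_\theta\,d\lambda .
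\end{equation}
Thus $\partial_\theta T_\theta\,\dot\theta$ is the orthogonal projection of $f(T_\theta)$ onto the range of $\partial_\theta T_\theta$. The projection error is
\[
\delta_0=\sup_\theta\min_\xi\|f(T_\theta)-\partial_\theta T_\theta\,\xi\|_{L^2(\lambda)}^2 .
\]
The hypothesis behind \eqref{eq:JZ} is that $\|f(T)-f(\widetilde T)\|^2_{L^2(\lambda)}\le C\|T-\widetilde T\|^2_{L^2(\lambda)}$ for all pushforward maps.

\begin{proposition}\label{prop:fail}
If $\rho_0$ is smooth and positive on some ball, then $f$ is discontinuous in $L^2(\lambda)$ at the identity.
\end{proposition}

\begin{proof}
Take a smooth $\kappa\not\equiv0$ with compact support in the ball, and let $T_n(z)=z+n^{-2}\kappa(z)\sin(nz_1)e_1$. Then $T_n\to\mathrm{id}$ in $C^1$. The identity
\[
(\nabla\log T_\sharp\lambda)\circ T=(\nabla T)^{-\top}(\nabla\log\rho_0-\nabla\log\det\nabla T)
\]
gives $f(T_n)-f(\mathrm{id})=-\frac12\kappa\sin(nz_1)e_1+O(1/n)$, which does not tend to zero in $L^2(\lambda)$.
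\end{proof}

Our $f$ uses the score of the computed density, as Algorithm 1 of \cite{JZ} does. If the exact score is used instead, the hypothesis says that $v_s$ is globally Lipschitz. This also fails under Assumption \ref{ass}, as Section \ref{sec:three} shows.

\section{Error Analysis of the Parameterized Framework}\label{sec:main}

We first show that the computed trajectories nearly solve the exact equation $\dot x=v_s(x)$. We then prove a one-sided estimate for the exact score, and finally we combine the two.

\subsection{Residual and Velocity Error}

\begin{definition}\label{def}
Let $y(s)$, $0\le s\le t$, be a process with absolutely continuous paths such that $y(0)\sim\rho_0$, $\E\int_0^t|\dot y|\,ds<\infty$, and $\E|y(s)-y(0)|=o(\sqrt s)$ as $s\to0$. Suppose that its law $\hat\rho_s$ has a density in $W^{1,1}(\R^d)$ for almost every $s$. Its \emph{residual} is
\[
r(s)=\dot y(s)-b(y(s))+\tfrac12\nabla\log\hat\rho_s(y(s)).
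\]
We call $y$ a \emph{$\delta$-trajectory} if $\int_0^s\E|r|^2du\le\delta s$ for all $s\le t$. We call it \emph{exact} if $r=0$ and $\hat\rho_s=\rho_s$.
\end{definition}

Suppose that $\theta\mapsto T_\theta\in L^2(\lambda)$ is $C^1$ and that $\rho_\theta\in W^{1,1}$, so that the score is defined. If $\theta$ is a $C^1$ solution of \eqref{eq:par} with $T_{\theta(0)}=\mathrm{id}$, then $y(s)=T_{\theta(s)}(z)$, $z\sim\lambda$, is a $\delta_0$-trajectory. The definition involves only the residual along the computed curve. It therefore also covers inexact or regularized solutions of the linear system in \eqref{eq:par}.

The next lemma is essentially \cite[Theorem 4.2]{ZL}. We prove it by F\"ollmer's time reversal argument \cite{Fol}, which needs no decay conditions.

\begin{lemma}\label{lem:entropy}
Let $y$ be a $\delta$-trajectory and $w=\dot y-v_s(y)$. Then for all $s\le t$,
\[
H(\hat\rho_s|\rho_s)\le\tfrac12\delta s,\qquad \int_0^s\E|w|^2du\le\delta s .
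\]
\end{lemma}

\begin{proof}
Let $\bar r_u(x)=\E[r(u)\mid y(u)=x]$. Then $\hat\rho$ solves the Fokker--Planck equation with drift $b+\bar r$. Let $Q$ be a path law on $[0,s]$ given by (F1), and let $P$ be the law of $X$. By (F2), $H(Q|P)\le\frac12\iint|\bar r|^2\hat\rho\le\frac12\delta s$, which implies the first claim.

For a vector field $g\in C_c^\infty((0,s)\times\R^d)$ define the path functional
\[
I(g)=\int g\cdot(dX-b\,du)+\int(\nabla\cdot g+g\cdot\nabla\log\rho_u)\,du .
\]
By (F3), under $P$ this is minus the It\^o integral of $g$ against the Brownian motion of the reversed process. Hence $\E_P\exp(I(g)-\frac12\int|g|^2)=1$. Integration by parts gives $\E_QI(g)=\iint g\cdot(\bar r-\zeta)\hat\rho$, where $\zeta=\nabla\log(\hat\rho/\rho)$. By (F2),
\[
\iint\Big(g\cdot(\bar r-\zeta)-\tfrac12|g|^2\Big)\hat\rho\le\tfrac12\iint|\bar r|^2\hat\rho .
\]
The supremum over $g$ yields $\iint|\bar r-\zeta|^2\hat\rho\le\iint|\bar r|^2\hat\rho$. Finally,
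\[
w=r-\tfrac12\zeta=(r-\bar r)+\tfrac12\big(\bar r+(\bar r-\zeta)\big),
\]
and the two summands are orthogonal. Thus $\int\E|w|^2\le\int\E|r-\bar r|^2+\int\E|\bar r|^2=\int\E|r|^2$.
\end{proof}

\begin{remark}\label{rem:W2}
Let $Y$ be the diffusion with drift $b+\bar r$ used above. Drive $X$ by the same noise, and couple the initial values optimally. If $(b(x)-b(x'))\cdot(x-x')\le L_0|x-x'|^2$, then $\frac d{ds}|Y-X|\le L_0|Y-X|+|\bar r|$. Hence, for any initial law $\hat\rho_0$,
\[
W_2(\hat\rho_t,\rho_t)\le e^{L_0t}W_2(\hat\rho_0,\rho_0)+\int_0^te^{L_0(t-s)}(\E|r(s)|^2)^{1/2}ds .
\]
This is a bound of the form \eqref{eq:JZ} with no hypothesis on the score. The argument is routine (compare \cite{LLZZ}), and it gives no information on $y-x$.
\end{remark}

\subsection{A One-sided Estimate for the Score}

Fix $s>0$ and $\varepsilon>0$, and put
\[
s_*=\min(s,1/L),\qquad R=\sqrt{\log(e+d/\varepsilon)},\qquad \E_s=\E[\,\cdot\mid X_s].
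\]

\paragraph{Negligible variables.} We call a random variable $Z\ge0$ \emph{negligible} if $\E e^{Z^2}\le1+\varepsilon$. By Jensen's inequality, averages and conditional expectations of negligible variables are negligible. The letter $Z$ denotes a negligible variable which may change from line to line.

Suppose that $\PP(\xi>a)\le Ne^{-a^2/2}$ for all $a\ge0$. Put $a_0=(2\log_+(N/\varepsilon))^{1/2}$ and $Z=\frac12(\xi-a_0)_+$. Then $\PP(Z>a)\le\varepsilon e^{-2a^2}$, so $Z$ is negligible and $\xi\le a_0+2Z$. In particular,
\begin{equation}\label{eq:tail}
\xi\le C(R+Z)\quad\text{if }N\le2d,\qquad \xi\le C(\sqrt d+R+Z)\quad\text{if }N\le5^d .
\end{equation}
Let $M$ be a continuous martingale in $\R^d$, started at zero, with quadratic variation at most $V$ in every unit direction. By a $\frac12$-net of the sphere, the second case applies to $\xi=|M|/(2\sqrt V)$.

\paragraph{Shifts.} For a deterministic Lipschitz path $k:[0,s]\to\R^d$ with $k(0)=0$, let
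\[
g^k=\dot k-b(X+k)+b(X),\qquad \cE_k=\exp\Big(-\int_0^sg^k\cdot dW-\frac12\int_0^s|g^k|^2du\Big).
\]
The process $X+k$ solves \eqref{eq:sde} with the noise $W+\int g^kdu$, and $g^k$ is bounded. By Girsanov's theorem, $\E[F(X+k)\cE_k]=\E F(X)$ for every path functional $F\ge0$. Taking functions of the terminal point gives
\begin{equation}\label{eq:shift}
\E_s\cE_k=\rho_s(X_s+k(s))/\rho_s(X_s).
\end{equation}
We call $k$ a \emph{loop} if $k(s)=0$. A loop does not move $X_s$, so in that case
\begin{equation}\label{eq:loop}
\E_s[F(X+k)\cE_k]=\E_sF(X).
\end{equation}

\begin{lemma}\label{lem:gamma}
Let $0<\tau\le s_*$. There is a function $\Gamma_\tau$ of $X_s$ such that
\[
\Big|\E_s\int_{s-\tau}^sg\cdot dW\Big|\le\|g\|_\infty\Gamma_\tau\quad\text{a.s.}
\]
for every bounded progressively measurable $g$. It satisfies
\begin{align}
\Gamma_\tau&\le C\sqrt\tau\,(\sqrt d+R+Z),\label{eq:G1}\\
\Gamma_\tau&\le Cd\,\big(\sqrt\tau+\tau s_*^{-1/2}(R+Z)\big),\label{eq:G2}
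\end{align}
where $Z$ is a negligible function of $X_s$.
\end{lemma}

\begin{proof}
For $F\in C_c^\infty$ we have $F(X_s)=P_sF(X_0)+\int_0^s\nabla P_{s-u}F(X_u)\cdot dW_u$. By It\^o's isometry and (F4),
\[
\E\Big[F(X_s)\int_{s-\tau}^sg\cdot dW\Big]=\E\Big[F(X_s)\int_{s-\tau}^sg_u\cdot B_u\,du\Big].
\]
We may therefore take $\Gamma_\tau=\E_s\int_{s-\tau}^s|B_u|\,du$. Write $a=s-u$. Since $\|J_{u,q}\|\le e$, \eqref{eq:tail} gives
\begin{equation}\label{eq:B1}
|B_u|\le Ca^{-1/2}(\sqrt d+R+Z).
\end{equation}
Integration in $u$ proves \eqref{eq:G1}. For \eqref{eq:G2} it suffices to show that
\begin{equation}\label{eq:B2}
\E_s|B_u|\le Cd\,\big(a^{-1/2}+s_*^{-1/2}(R+Z)\big).
\end{equation}
This follows from \eqref{eq:B1} if $a\ge s_*/2$, so let $a<s_*/2$. Put $\xi_i=(W^i_s-W^i_u)/\sqrt a$. Since $\|J_{u,q}-I\|\le2La$ and $L\sqrt a\le s_*^{-1/2}$,
\[
|B_u|\le a^{-1/2}\sum_i|\xi_i|+Cs_*^{-1/2}(\sqrt d+R+Z).
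\]
Let $k_\pm$ be the piecewise linear loop that vanishes on $[0,s-s_*]$ and has its peak $\pm\sqrt a\,e_i$ at time $u$. Then
\[
g^{k_\pm}=\mp a^{-1/2}e_i\mathbf 1_{[u,s]}+g_\pm,\qquad |g_\pm|\le\frac{3\sqrt a}{s_*}\mathbf 1_{[s-s_*,s]} .
\]
Hence $\int|g^{k_\pm}|^2\le11$, and $M_\pm=\int g_\pm\cdot dW$ has quadratic variation at most $9a/s_*$. It follows that
\[
\pm\xi_i\le6+|M_\pm|+\log\cE_{k_\pm}\le6+|M_\pm|+\cE_{k_\pm}.
\]
Since $\E_s\cE_{k_\pm}=1$, \eqref{eq:tail} gives $\E_s|\xi_i|\le14+C\sqrt{a/s_*}\,(R+Z)$. This proves \eqref{eq:B2}.
\end{proof}

We now bound the quantity
\[
\cB_s(x,h)=\log\rho_s(x)-\log\rho_s(x+h)+h\cdot\nabla\log\rho_s(x).
\]
The first estimate below holds at all distances. The second holds at short distances, and its coefficient depends on $d$ only through the logarithm in $R$.

\begin{proposition}\label{prop:semi}
Let $0<\tau\le s_*$. Almost surely, for all $h\in\R^d$,
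\begin{equation}\label{eq:S1}
\cB_s(X_s,h)\le\Big(\frac1{2\tau}+L\Big)|h|^2+\min(K|h|^2,2L|h|)\,\Gamma_\tau .
\end{equation}
If $\tau\le\tau_0\le1/L$, there is a negligible function $Z$ of $X_s$ such that almost surely, for all $|h|^2\le\tau_0/d$,
\begin{equation}\label{eq:S2}
\cB_s(X_s,h)\le\Big(\frac1{2\tau}+L+CK\sqrt{\tau_0}\,(R+Z)\Big)|h|^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the global estimate.} Let $Q(x,h)=b(x+h)-b(x)-\nabla b(x)h$. Assumption \ref{ass} gives $|Q(x,h)|\le\min(K|h|^2,2L|h|)$. For a shift $k$ supported in $[s-\tau,s]$ put $\Phi(k)=-\E_s\log\cE_k$. Then
\begin{equation}\label{eq:Phi}
\Phi(k)=\Phi_1(k)+\frac12\E_s\int|g^k|^2du-\E_s\int Q(X,k)\cdot dW,
\end{equation}
where $\Phi_1(k)=\E_s\int(\dot k-\nabla b(X)k)\cdot dW$ is linear in $k$. By \eqref{eq:shift} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log\rho_s(X_s)-\log\rho_s(X_s+k(s))\le\Phi(k).
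\end{equation}
Take $k=\varphi h$ with $\varphi(u)=(u-s+\tau)_+/\tau$. Then
\[
\frac12\int|g^k|^2du\le\frac{|h|^2}2\int_{s-\tau}^s\Big(\frac1\tau+L\varphi\Big)^2du\le\Big(\frac1{2\tau}+L\Big)|h|^2 ,
\]
and Lemma \ref{lem:gamma} bounds the last term of \eqref{eq:Phi} by $\min(K|h|^2,2L|h|)\Gamma_\tau$. The resulting form of \eqref{eq:jensen} holds almost surely for all rational $h$, and hence for all $h$ by continuity. Letting $h\to0$ identifies the linear term:
\begin{equation}\label{eq:score}
\nabla\log\rho_s(X_s)=-\E_s\int_{s-\tau}^s\big(\tau^{-1}I-\varphi\nabla b(X)\big)^\top dW .
\end{equation}
This proves \eqref{eq:S1}. In the same way, \eqref{eq:S2} will follow once we show, for each fixed $|h|^2\le\tau':=\tau_0/d$ and with $Z$ independent of $h$, that
\begin{equation}\label{eq:goal}
\Big|\E_s\int_{s-\tau}^sQ(X,\varphi h)\cdot dW\Big|\le CK\sqrt{\tau_0}\,(R+Z)|h|^2 .
\end{equation}
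By \eqref{eq:G1}, the part of this integral over $[s-\min(\tau,\tau'),s]$ satisfies the bound. We may thus assume that $\tau'<\tau$, and it remains to treat the interval $A=[s-\tau,s-\tau']$.

\emph{Step 2: a matrix martingale.} Define the symmetric matrix
\[
N(X)=\sum_j\int_A\varphi^2\,\nabla^2b_j(X)\,(dX^j-b_j(X)\,du).
\]
Assumption \ref{ass} says that $\sum_j(\nabla^2b_j)^2\preceq K^2I$. We use the trace exponential method \cite{Tropp}. The second derivative of $\operatorname{tr}\exp$ at a symmetric matrix $S$ in a symmetric direction $S'$ is at most $\operatorname{tr}(e^SS'^2)$. It\^o's formula therefore gives $\E\operatorname{tr}e^{\beta N}\le d\,e^{\beta^2K^2\tau/2}$ for all real $\beta$. Hence $\PP(\|N\|>K\sqrt\tau a)\le2de^{-a^2/2}$, and \eqref{eq:tail} yields
\begin{equation}\label{eq:N}
\|N(X)\|\le CK\sqrt\tau\,(R+Z_0(X))
\end{equation}
with a negligible path functional $Z_0$. The laws of $X$ and $X+k$ are equivalent, so \eqref{eq:N} may be evaluated at $X+k$.

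\emph{Step 3: moving the base point.} Let $\psi$ equal $\varphi$ on $[0,s-\tau']$ and decrease linearly to $0$ on $[s-\tau',s]$. For $\alpha\in[0,1]$ consider the loop $k=\alpha\psi h$. By \eqref{eq:jensen}, $\Phi(ak)\ge0$ for all rational $a$. By \eqref{eq:Phi} and Lemma \ref{lem:gamma}, $\Phi(ak)=a\Phi_1(k)+O(a^2)$. Thus $\Phi_1(k)=0$, and
\[
\Phi(k)\le|h|^2\Big(\frac1\tau+\frac1{\tau'}+L^2\tau\Big)+2L|h|\Gamma_\tau\le C(R+Z).
\]
Here we used \eqref{eq:G1} and $L|h|\sqrt\tau\le d^{-1/2}$.

Define $Z_1\ge0$ by $e^{Z_1^2}=\E_se^{Z_0(X)^2}$. It is negligible. Apply \eqref{eq:loop} to $F=e^{Z_0^2}$. Jensen's inequality gives $\E_s[Z_0(X+k)^2]\le Z_1^2+\Phi(k)$. Together with \eqref{eq:N} and $R\ge1$, this shows that
\[
\E_s\|N(X+k)\|\le CK\sqrt\tau\,(R+Z),
\]
where $Z$ depends on neither $\alpha$ nor $h$. On $A$ we have $k=\alpha\varphi h$, so
\[
h^\top N(X+k)h=\int_A\varphi^2\,\nabla^2b(X+\alpha\varphi h)[h,h]\cdot(dW+g^kdu).
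\]
The $du$ part is at most $2K|h|^3\le2K\sqrt{\tau_0}|h|^2$ in absolute value. Finally,
\[
Q(X,\varphi h)=\int_0^1(1-\alpha)\,\varphi^2\,\nabla^2b(X+\alpha\varphi h)[h,h]\,d\alpha ,
\]
and the stochastic Fubini theorem gives \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:exist}
An exact trajectory exists for every initial density $\rho_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:score} with $\tau=s_*$, we have $\|\nabla\rho_s\|_{L^1}\le2\sqrt{d/s_*}$. Hence (F1) provides a process $x$ with $\dot x=v_s(x)$, marginals $\rho_s$, and $\E\int_0^t|\dot x|\,ds<\infty$. To obtain $\E|x(s)-x(0)|=o(\sqrt s)$, it suffices to show that $\sqrt s\,\|\nabla\rho_s\|_{L^1}\to0$.

For $g\in C_c^\infty$, linearity gives
\[
\|\nabla\rho_s\|_{L^1}\le\|\nabla P_s^*g\|_{L^1}+2\sqrt{d/s_*}\,\|\rho_0-g\|_{L^1}.
\]
The stochastic flow $z\mapsto X_s^z$ and its inverse are $e^{Ls}$-Lipschitz. Its log-Jacobian $\int_0^s\nabla\cdot b(X^z_u)\,du$ is Lipschitz in $z$, uniformly for $s\le t$. By the change of variables formula, $\|\nabla P_s^*g\|_{L^1}$ stays bounded as $s\to0$. Multiply by $\sqrt s$, let $s\to0$, and then let $g\to\rho_0$ in $L^1$.
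\end{proof}

\subsection{Error Analysis for the Trajectories}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and let $\delta>0$. Let $y$ be a $\delta$-trajectory on $[0,t]$, and let $x$ be an exact trajectory with $x(0)=y(0)$. Put
\[
\Delta=\sup_{s\le t}|x(s)-y(s)|,\qquad \ell=\log\Big(e+\frac d{t\delta}\Big).
\]
\begin{itemize}
\item[(i)] With an absolute constant $C$,
\[
\E\Delta^2\le Cd^2t^2\delta\,\exp\big(Ct\,(L+K^{2/3}\ell^{1/3})\big).
\]
\item[(ii)] With a constant $C'$ depending only on $d,L,K,t$,
\[
\E\Delta^2\le\delta\exp(C'\ell^{1/4}).
\]
\item[(iii)] For $1\le p<2$ we have $\E\Delta^p\le C_p'\,\delta^{p/2}$, where $C'_p$ depends only on $p,d,L,K,t$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a singular Gr\"onwall inequality.} Let $h=y-x$. For almost every $s$ with $h(s)\ne0$,
\begin{equation}\label{eq:ode}
\frac d{ds}|h|\le L|h|+\frac{\cB_s(x,h)+\cB_s(y,-h)}{2|h|}+|w| .
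\end{equation}
Since $\rho_s>0$, Proposition \ref{prop:semi} holds at Lebesgue almost every base point, for all displacements at once. It therefore applies at both $x(s)$ and $y(s)$.

Each use of it produces a negligible function $Z_s(X_s)$, and we write $\bar Z(s)=Z_s(x(s))+Z_s(y(s))$. By (F2) and Lemma \ref{lem:entropy}, $\E Z_s(y(s))^2\le\frac12t\delta+\varepsilon$. Hence
\begin{equation}\label{eq:Zbar}
\E\bar Z(s)^2\le4(\varepsilon+t\delta).
\end{equation}
In each differential inequality below, we may replace $\bar Z(s)$ by the smallest nonnegative number for which the inequality holds. This makes it jointly measurable.

Put $\cI[F]=\int_0^t\sqrt{t/s}\,F(s)\,ds$. Suppose that $a,F\ge0$ and that
\[
\frac d{ds}|h|\le\Big(\frac1{2s}+a(s)\Big)|h|+F+|w|\quad\text{on }[0,s_1].
\]
By Definition \ref{def} and Fatou's lemma, $\liminf_{s\to0}|h(s)|/\sqrt s=0$ almost surely. Gr\"onwall's inequality for $|h|/\sqrt s$ then gives
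\begin{equation}\label{eq:gron}
\sup_{s\le s_1}|h(s)|\le e^{\int_0^ta}\big(\cI[F]+\cI[|w|]\big).
\end{equation}
The weight $\sqrt{t/s}$ is decreasing and has integral $2t$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:entropy} and \eqref{eq:Zbar},
\begin{equation}\label{eq:I}
\E\,\cI[|w|]^2\le4t^2\delta,\qquad \E\,\cI[\bar Z]^2\le16t^2(\varepsilon+t\delta).
\end{equation}

\emph{Step 2: proof of (i).} Take $\varepsilon=t\delta$, so that $R^2=\ell$, and set
\[
\omega=\max\big(1/t,\,L,\,(KR)^{2/3}\big),\qquad \tau_0=1/\omega,\qquad \tau=\min(s,\tau_0).
\]
Then $K\sqrt{\tau_0}R\le\omega$ and $L\sqrt{\tau_0}\le\sqrt\omega$. It suffices to prove that $\E\Delta^2\le d^2t^2\delta e^{C\omega t}$. Since $\omega t\ge1$, constants and powers of $\omega t$ can be absorbed in the exponential.

Suppose first that $d\le\ell$. Then \eqref{eq:G1} reads $\Gamma_\tau\le C\sqrt{\tau_0}(R+Z)$. In \eqref{eq:S1}, use the factor $K|h|^2$ for the term $R$ and the factor $2L|h|$ for the term $Z$. Then \eqref{eq:ode} becomes
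\begin{equation}\label{eq:star}
\frac d{ds}|h|\le\Big(\frac1{2s}+C\omega\Big)|h|+C\sqrt\omega\,\bar Z+|w| .
\end{equation}
By \eqref{eq:gron} and \eqref{eq:I}, $\E\Delta^2\le t^2\delta e^{C\omega t}$.

Now let $d>\ell$, and put $\eta=(\omega d)^{-1/2}$. Since $K\sqrt{\tau_0}\,\eta\le\sqrt\omega$, estimate \eqref{eq:S2} shows that \eqref{eq:star} holds as long as $|h|\le\eta$. Stopping when $|h|$ reaches $\eta$, we get
\begin{equation}\label{eq:trunc}
\E\min(\Delta,\eta)^2\le t^2\delta e^{C\omega t},\qquad \PP(\Delta>\eta)\le\omega d\,t^2\delta e^{C\omega t}.
\end{equation}
On the other hand, \eqref{eq:S1} with the factor $2L|h|$ shows that \eqref{eq:star} holds on all of $[0,t]$ if $\bar Z$ is replaced by $\sqrt d+\bar Z$. Hence
\[
\Delta\le\Xi+t\sqrt{\omega d}\,e^{C\omega t}\quad\text{with}\quad\E\Xi^2\le t^2\delta e^{C\omega t}.
\]
We use this bound only on the event $\{\Delta>\eta\}$. By \eqref{eq:trunc},
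\[
\E\Delta^2\le\E\min(\Delta,\eta)^2+2\E\Xi^2+2t^2\omega d\,e^{C\omega t}\,\PP(\Delta>\eta)\le d^2t^2\delta e^{C\omega t}.
\]

\emph{Step 3: proof of (ii).} Keep $\varepsilon=t\delta$, and take $\tau=\min(s,\,R^{-1/2}\min(t,1/L))$. Since $s_*\ge s/(1+Lt)$, estimate \eqref{eq:G2} gives $\Gamma_\tau\le C'(\sqrt{R/s}+Z)$. Splitting \eqref{eq:S1} as before, we obtain
\[
\frac d{ds}|h|\le\Big(\frac1{2s}+C'\sqrt{R/s}\Big)|h|+C'\bar Z+|w| .
\]
By \eqref{eq:gron} and \eqref{eq:I}, $\E\Delta^2\le\delta e^{C'\sqrt R}$, and $\sqrt R=\ell^{1/4}$.

\emph{Step 4: proof of (iii).} It suffices to show that for all $A\ge1$,
\begin{equation}\label{eq:prob}
\PP(\Delta>A\sqrt\delta)\le A^{-2}\exp\big(C'\sqrt{\log(e+A)}\big),
\end{equation}
since the right side is integrable against $A^{p-1}dA$ on $[1,\infty)$. If $A^{-2}\le t\delta$, then $\ell\le\log(e+dA^2)$, and \eqref{eq:prob} follows from (ii) by Chebyshev's inequality. Otherwise take $\varepsilon=A^{-2}$ and $\tau=s_*$. Using \eqref{eq:G1}, and \eqref{eq:S1} with the factor $K|h|^2$, we get
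\[
\frac d{ds}|h|\le\Big(\frac1{2s}+C'(R+\bar Z)\Big)|h|+|w| .
\]
By \eqref{eq:Zbar}, the event $\{\int_0^t\bar Z\,ds>1\}$ has probability at most $8t^2A^{-2}$. Outside this event, $\Delta\le e^{C'R}\cI[|w|]$. Chebyshev's inequality and \eqref{eq:I} give \eqref{eq:prob}.
\end{proof}

\begin{remark}
Letting $\delta\to0$ shows that two exact trajectories with the same initial value coincide. Applied to two conditionally independent copies given $x(0)$, this gives $x(s)=T_s(x(0))$ for maps $T_s$ that are unique $\lambda$-almost everywhere. For the parameter equation we thus have
\[
\sup_{s\le t}W_2^2(\rho_{\theta(s)},\rho_s)\le\int\sup_{s\le t}|T_{\theta(s)}-T_s|^2\,d\lambda=\E\Delta^2 .
\]
\end{remark}

\begin{remark}
For quadratic payoffs $K=0$, and \eqref{eq:S1} with $\tau=s_*$ gives the dimension-free bound $\E\Delta^2\le4t^2e^{5Lt}\delta$. For general payoffs and a common noise level $\sigma$, undoing the rescaling replaces $K^{2/3}\ell^{1/3}$ in (i) by $(\sigma K)^{2/3}\log^{1/3}(e+d\sigma^2/(t\delta))$. The estimate therefore does not degenerate as $\sigma\to0$.
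\end{remark}

\section{Non-potential Games Attaining the Bounds}\label{sec:ex}

We now show that the exponents in Theorem \ref{thm:main} are optimal. Both examples are strongly monotone:
\[
(b(x)-b(x'))\cdot(x-x')\le-\tfrac14|x-x'|^2 .
\]
Both start from their stationary density. The exact flow expands rapidly on a rare set, and we place the projection error there.

\subsection{A Common Construction}

Write a strategy profile as $x=(x_0,x_1,\xi)\in\R\times\R\times\R^n$. Let $\gamma$ denote the standard Gaussian density, or measure, in any dimension. Fix an even function $\kappa\in C_c^\infty((-2,2))$ with $0\le\kappa\le1$ and $\kappa=1$ on $[-1,1]$. For small $\alpha>0$ put
\[
\chi(x_1)=-\frac{x_1^2}{8\alpha^2}\,\kappa(x_1/\alpha),\qquad \tilde\chi=\chi''-x_1\chi' .
\]
Then $-\frac12\le\chi\le0$, $\chi^{(j)}=O(\alpha^{-j})$ and $\tilde\chi^{(j)}=O(\alpha^{-2-j})$. Let $\Psi\in C_c^\infty(\R^n;\R^n)$ be such that $m=\nabla\cdot\Psi-\xi\cdot\Psi$ satisfies $|m|\le1$. Define
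\begin{equation}\label{eq:ex}
\rho=\gamma\,\big(1+\chi(x_1)m(\xi)\big),\qquad v=\frac{(0,\,-\chi'm,\,\tilde\chi\Psi)}{2(1+\chi m)} .
\end{equation}
Since $\nabla\cdot(\gamma\Psi)=\gamma m$ and $(\gamma\chi')'=\gamma\tilde\chi$, the function $\rho$ is a probability density and $\nabla\cdot(\rho v)=0$. Hence $\rho$ is stationary for the game with marginal payoffs
\begin{equation}\label{eq:exb}
b=v+\tfrac12\nabla\log\rho=-\frac x2+(0,0,\beta),\qquad \beta=\frac{\tilde\chi\Psi+\chi\nabla m}{2(1+\chi m)} .
\end{equation}
The large component $v_1$ cancels in $b$. It vanishes at $x_1=0$ and satisfies
\begin{equation}\label{eq:expand}
v_1\ge\frac{x_1}{64\alpha^2}\qquad\text{if }0\le x_1\le\alpha\text{ and }m(\xi)\ge\tfrac18 .
\end{equation}

\begin{lemma}\label{lem:amp}
Fix $t>0$. Let $\lambda=\rho$ be a smooth stationary density whose velocity $v\in L^2(\rho)$ is smooth and has a complete flow $\mathcal X_s$. Let $U\subset\R^n$ be open, and let $E\subset U$ be compact with $p=\gamma(E)>0$. Assume that:
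\begin{itemize}
\item[(a)] the set $\R^2\times U$ is invariant, and on it \eqref{eq:ex} holds and $\|\nabla v\|\le C\alpha^{-2}$;
\item[(b)] every trajectory starting in $\R^2\times E$ satisfies $m\ge\frac18$ up to time $t$.
\end{itemize}
If $\alpha$ is small enough in terms of $t$, there is a smooth family $(T_\theta)_{\theta\in\R}$ with $T_0=\mathrm{id}$ and $\rho_\theta=\rho$ for all $\theta$, such that
\[
\delta_0\le\delta:=Cp\,e^{-t/(32\alpha^2)},
\]
and the solution of \eqref{eq:par} with $\theta(0)=0$ satisfies $\E|x(t)-y(t)|^2\ge\delta\,e^{t/(128\alpha^2)}$.
\end{lemma}

\begin{proof}
Put $\eta=\alpha e^{-t/(128\alpha^2)}$. On $\R^2\times U$ use the coordinates
\[
u_0=\int_0^{x_0}\gamma(q)\,dq,\qquad u_1=\int_0^{x_1}\gamma(q)\big(1+\chi(q)m(\xi)\big)dq .
\]
In these coordinates $\rho$ becomes $du_0\,du_1\,\gamma(\xi)\,d\xi$, and $c\le\partial u_i/\partial x_i\le C$ for $|u|\le2\eta$. Choose $\zeta\in C_c^\infty(U;[0,1])$ with $\zeta=1$ on $E$ and $\gamma(\operatorname{supp}\zeta)\le2p$. Let $S_a$ fix $\xi$ and rotate $u=(u_0,u_1)$ by the angle $\pi a\,\kappa(|u|/\eta)\,\zeta(\xi)$. This map preserves $\rho$. It moves a set of measure at most $C\eta^2p$, at speed at most $C\eta$. Thus $\|\partial_aS_a\|^2_{L^2(\rho)}\le C\eta^4p$.

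Define $T_\theta=\mathcal X_\theta\circ S_{a(\theta)}$ with $a(\theta)=1-\kappa(\theta/\alpha^2)$. Then $\rho_\theta=\rho$ and $f(T_\theta)=v\circ T_\theta$, so
\[
\partial_\theta T_\theta-f(T_\theta)=a'(\theta)\,(\nabla\mathcal X_\theta\circ S_a)\,\partial_aS_a .
\]
This vanishes unless $|\theta|\le2\alpha^2$. In that range $|a'|\le C\alpha^{-2}$, and $\|\nabla\mathcal X_\theta\|\le C$ on $\R^2\times U$ by (a). Therefore
\[
\delta_0\le\sup_\theta\|\partial_\theta T_\theta-f(T_\theta)\|^2_{L^2(\rho)}\le C\alpha^{-4}\eta^4p=\delta .
\]
By \eqref{eq:expand}, $\|f(T_\theta)\|^2_{L^2(\rho)}=\|v\|_{L^2(\rho)}^2\ge cp\ge9\delta$ for small $\alpha$. Equation \eqref{eq:par} reads $\dot\theta=\langle\partial_\theta T_\theta,f(T_\theta)\rangle/\|\partial_\theta T_\theta\|_{L^2(\rho)}^2$, so $|\dot\theta-1|\le\frac12$. Hence $\theta(t)\ge t/2\ge2\alpha^2$ and $a(\theta(t))=1$.

Consider the initial points with $\xi\in E$, $|u|\le\eta$ and $u_1\ge\eta/2$. They have measure at least $c\eta^2p$. The map $S_1$ sends them into $\{x_1<0\}$, and the flow keeps them there, so $y_1(t)<0$. By (b) and \eqref{eq:expand}, the exact trajectory satisfies
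\[
x_1(t)\ge\min\big(\alpha,\ c\eta\,e^{t/(64\alpha^2)}\big)=\alpha .
\]
Thus $\E|x(t)-y(t)|^2\ge c\alpha^2\eta^2p\ge c\alpha^4e^{t/(64\alpha^2)}\delta$, which proves the claim for small $\alpha$.
\end{proof}

\subsection{A Game with Three Players}\label{sec:three}

\begin{theorem}\label{thm:three}
There is a smooth, strongly monotone game with three players that satisfies Assumption \ref{ass} and has the following property. For every $t>0$ there are arbitrarily small $\delta>0$ and families $T_\theta$ with $\delta_0\le\delta$, such that the solution of \eqref{eq:par} has $\rho_{\theta(s)}=\rho_s$ for all $s$ and
\[
\E|x(t)-y(t)|^2\ge\delta\exp\big(ct\log^{1/4}(1/\delta)\big).
\]
\end{theorem}

\begin{proof}
Take $n=1$. For $k\ge k_0$, with $k_0$ large, put
\[
r_k=10^k,\qquad \alpha_k=r_k^{-1/4},\qquad \Psi_k(\xi)=-\frac{\kappa(\xi/r_k-3)}{8r_k}.
\]
The functions $\Psi_k$ are compactly supported in the disjoint intervals $U_k=(r_k,5r_k)$. On $\R^2\times U_k$ define $\rho,v,b$ by \eqref{eq:ex} and \eqref{eq:exb} with $\alpha_k$ and $\Psi_k$. Elsewhere put $\rho=\gamma$, $v=0$ and $b=-x/2$. These functions are smooth, and $\rho$ is stationary. Each slab $\R^2\times U_k$ is invariant. Since $|v|\le C|\xi|^{1/4}$, the flow is complete and $v\in L^2(\rho)$.

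On $U_k$ we have $|m|\le1$, and $m\ge\frac14$ on $[2r_k,4r_k]$. The functions $\Psi_k$ and $m'$, with their first two derivatives, are $O(1/r_k)=O(\alpha_k^4)$. Hence the derivatives of $\beta$ of order $j\le2$ are $O(\alpha_k^{2-j})$. This gives Assumption \ref{ass} and, for large $k_0$, strong monotonicity. Since $v=(0,0,\beta)-\frac12\nabla\log(1+\chi m)$, condition (a) of Lemma \ref{lem:amp} holds.

The coordinate $\xi$ moves at speed $O(\alpha_k^2)$, so (b) holds for $E=[3r_k,3r_k+1]$ and large $k$. For such $k$, the number $\delta$ in Lemma \ref{lem:amp} satisfies $\log(1/\delta)\le Cr_k^2=C\alpha_k^{-8}$. Thus $\alpha_k^{-2}\ge c\log^{1/4}(1/\delta)$, and the lemma gives the result.
\end{proof}

In this game $\partial_1v_1$ is unbounded above, by \eqref{eq:expand}. The exact velocity is therefore not even one-sided Lipschitz.

\subsection{High-dimensional Games}

\begin{theorem}\label{thm:high}
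For every $t>0$ there are arbitrarily small $\delta>0$ with the following property. There are a smooth, strongly monotone game with $d\le C\log(1/\delta)$, $L\le1$ and $K\le C$, and a family $T_\theta$ with $\delta_0\le\delta$, such that the solution of \eqref{eq:par} has $\rho_{\theta(s)}=\rho_s$ for all $s$ and
\[
\E|x(t)-y(t)|^2\ge\delta\exp\big(ct\log^{1/3}(1/\delta)\big).
\]
Consequently the exponent $1/3$ in Theorem \ref{thm:main}(i) cannot be lowered, even if $d^2$ is replaced by another polynomial in $d$.
\end{theorem}

\begin{proof}
Let $n$ be large, $\alpha=n^{-1/6}$ and $U=\R^n$. Put
\[
\psi(q)=\tfrac12\alpha\sin(q/\alpha)\,\kappa(q),\qquad g=\psi'-q\psi,\qquad \Psi_j(\xi)=\psi(\xi_j)/n .
\]
Then $m=\frac1n\sum_jg(\xi_j)$, $|g|\le1$ and $g^{(i)}=O(\alpha^{-i})$. Write $\beta=(n\alpha)^{-1}GV$, where
\[
G=\frac1{1+\chi m},\qquad V_j=\frac\alpha2\big(\tilde\chi(x_1)\psi(\xi_j)+\chi(x_1)g'(\xi_j)\big).
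\]
Each of the functions $\chi m$, $G$ and $V_j$ is bounded by $C$, has gradient of length at most $C/\alpha$, and has Hessian of operator norm at most $C/\alpha^2$. Hence $|\nabla\beta_j|\le C/(n\alpha^2)$ and $\|\nabla^2\beta_j\|\le C/(n\alpha^3)$. Summing the squares over $j$ gives
\[
\|\nabla\beta\|\le Cn^{-1/2}\alpha^{-2}=C\alpha,\qquad K\le Cn^{-1/2}\alpha^{-3}=C .
\]
So the game is strongly monotone with $L\le1$. Condition (a) holds as in the previous proof, and $v$ is bounded.

Let $I=\{q:|q|\le\frac12,\ \cos(q/\alpha)\ge\frac34\}$ and $E=I^n$. Then $c\le\gamma(I)\le\frac12$. Within distance $\alpha/4$ of $I$ we have $g\ge\frac14-\frac\alpha2\ge\frac18$. Each $\xi_j$ moves at speed at most $C/(n\alpha)=C\alpha^5$, so (b) holds for large $n$.

For such $n$, the number $\delta$ in Lemma \ref{lem:amp} satisfies $cn\le\log(1/\delta)\le Cn$. Since $d=n+2$ and $\alpha^{-2}=n^{1/3}$, the lemma gives the result.
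\end{proof}

\section{Discussion}\label{sec:disc}

The projection error controls the parameterized map itself, and no bound on the derivatives of the exact score is needed. In mean square, the worst amplification of a small error $\delta$ is $\exp(\Theta(\log^{1/4}(1/\delta)))$ for a fixed game. It is $\exp(\Theta(\log^{1/3}(1/\delta)))$ when the number of players may grow like $\log(1/\delta)$. The lower bounds grow exponentially in $t$ although the games are strongly monotone. By Remark \ref{rem:W2}, the error in the density stays bounded in time for such games.

The results have several limitations. Like \eqref{eq:JZ}, they concern continuous time and take the projection error as given. The trajectory bounds require exact initialization. Otherwise they compare the method with the exact dynamics started from $\rho_{\theta(0)}$. The computed densities must be weakly differentiable, so a uniform initial density has to be smoothed before it is transported by diffeomorphisms. The cubic Cournot payoffs of \cite{JZ} satisfy Assumption \ref{ass} only after they are modified outside a bounded set. Finally, we do not know whether the factor $d^2$ in Theorem \ref{thm:main}(i) is necessary.

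\end{document}
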